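# Between Bounded and Logarithmic Regret: The Pointwise Rates of Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structured bandits and stochastic partial monitoring, a learner knows a class of models that contains its environment. We ask how slowly regret can grow on every fixed model of the class. The familiar answers are bounded and logarithmic, and Lattimore and Munos (2014) asked whether anything lies between them. We determine all achievable rates for an *arbitrary* class with $K$ actions and finite or Gaussian signals. There are exactly $2K$ cases. One is bounded regret and one is linear regret. For each $j=1,\dots,K-1$ there are two more: the optimal rate is the $j$-fold iterated logarithm, or every rate of larger order is achievable but that logarithm is not. The index $j$ is the number of times that a certification operator can be iterated on a $\sigma$-compact extension of the class. In particular, three actions and three models can have optimal regret $\Theta(\log\log n)$. For bandits the hierarchy collapses, and every sublogarithmic rate can be improved to bounded regret.

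## 1 Introduction

A system that sets prices, orders diagnostic tests or assigns treatments may never see the loss of its decisions. It sees signals, and relies on a class of models to relate signals to losses. Such a system faces one environment for a long time. It is therefore natural to fix the environment, let the horizon $n$ grow, and allow constants to depend on the environment. We call the resulting growth of regret a *pointwise rate*.

Under regularity assumptions, the pointwise rate is logarithmic if suboptimal actions are needed to verify the optimal one, and bounded if the optimal action verifies itself. Lattimore and Munos [15] studied finite-armed bandits with arbitrary structure and asked whether the optimal regret can lie strictly between these two. We answer this question by classifying the pointwise rates of all model classes, with or without observed losses.

The following example shows why the answer is not a dichotomy. Suppose that actions 1 and 2 are optimal. Before playing action 1 for $n$ rounds, the learner must exclude a model in which it is bad. Suppose that only action 2 can do so, which takes about $\log n$ plays. These plays are free, but the learner does not know that. It must exclude a second model in which action 2 is bad, and this takes about $\log\log n$ plays of a costly action 3.

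In Sec. 3 we define the *depth* of a class, which measures the length of such chains. In Sec. 4 we characterize the classes that admit sublinear regret. In Sec. 5 we state the classification and its consequence for bandits. Sec. 6 gives policies that attain the rates. We do not assume that the class is closed or measurable, that optimal actions are unique, or that the signal laws determine the losses.

### 1.1 Related Work

Logarithmic lower bounds by change of measure are due to Lai and Robbins [13], and Lemma 2 is a form of their argument. Agrawal, Teneketzis and Anantharam [1] treated finite model classes, and Graves and Lai [8] treated compact ones. Later work attains the Graves–Lai constant for structured bandits [5], finite partial monitoring games [12] and general decision problems [17], under conditions such as continuity or uniqueness of the optimal action. We drop these conditions and determine the order of growth. Sufficient conditions for bounded regret appear in [4, 15]. We give a necessary and sufficient one.

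The classification of finite partial monitoring games [2] concerns minimax regret. For infinite games, every minimax exponent in $[1/2,1]$ occurs [14]. The characterization of bandit learnability in [10] is also uniform over the class. Pointwise rates have been classified for supervised learning [3] and for Lipschitz bandits [11]. In the latter, rates just above $\log n$ already appear.

Dembo and Peres [7], following Cover [6], related consistent hypothesis testing to separation by $F_\sigma$ sets. Our passage to $\sigma$-compact classes uses their idea. For two actions with a common signal and no ties, the equivalence of (i) and (ii) in Theorem 1 is essentially their criterion. The notion of a *sound* action, one that is optimal in all models with given signal laws, is from Hanawal, Szepesvári and Saligrama [9]. They proposed it as the criterion for learning in unlabeled sensor cascades. We apply it to the signals of a subset of the actions and iterate it.

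## 2 Background

Write $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $|\cdot|$ be the maximum norm. Put
$$L_0(n)=n,\qquad L_{j+1}(n)=\max\{1,\log L_j(n)\}.$$
The symbols $o_P$ and $O_P$ denote orders in probability.

**Signals.** A signal is a random vector in $\mathbb R^m$ whose law is determined by its mean $x\in\mathcal X$. We treat two families together.

- **(F)** $\mathcal X$ is the probability simplex, and the signal is the $y$-th basis vector with probability $x(y)$. Zero probabilities are allowed.
- **(G)** $\mathcal X=\mathbb R^m$, and the signal has law $N(x,I)$.

In both, the average $\hat x$ of $N$ independent signals satisfies
$$\mathbb P(|\hat x-x|>\epsilon)\le 2m\,e^{-N\epsilon^2/2}.\tag{1}$$

An *array* $s\in\mathcal S=\mathcal X^K$ lists the signal mean of each action. In case (F) let $\operatorname{supp}s=\{(a,y):s_a(y)>0\}$. In case (G) let $\operatorname{supp}s=\emptyset$. Write $s\ll s'$ if $\operatorname{supp}s\subseteq\operatorname{supp}s'$. This holds exactly when all the divergences $\mathrm{KL}(s_a,s'_a)$ are finite.

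Let $\mathcal S_k$ consist of the arrays whose nonzero entries are at least $1/k$ in case (F), and of those with $|s|\le k$ in case (G). These sets are compact, their union is $\mathcal S$, and the support is locally constant on each of them.

**Models and regret.** A model consists of an array $s$ and losses $\ell\in\mathbb R^K$. In each round the learner plays an action $a$ and observes an independent signal with mean $s_a$. Policies may randomize and do not know the horizon. Let $N_a(n)$ count the plays of $a$ in the first $n$ rounds, and let $A=\arg\min_a\ell_a$. Up to positive factors that depend only on the model, the expected regret equals
$$R_n(\theta)=\sum_{a\notin A}\mathbb E_s N_a(n).$$
We therefore identify a model with the pair $\theta=(s,A)$. Let $\mathcal M$ be the space of all such pairs, with the discrete topology on the second coordinate. A *class* is any subset of $\mathcal M$.

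**Definition 1 (Pointwise rates).** A class $\Theta$ is *learnable* if some policy has $R_n(\theta)=o(n)$ for every $\theta\in\Theta$. A rate $g:\mathbb N\to[1,\infty)$ is *achievable* on $\Theta$ if some policy has $\sup_n R_n(\theta)/g(n)<\infty$ for every $\theta\in\Theta$.

A class is *$\sigma$-compact* if it is a countable union of compact sets. It then has an *exhaustion*: increasing compact sets $C_k$, with arrays in $\mathcal S_k$, whose union is the class. Countable classes and semialgebraic classes are $\sigma$-compact. So is any class in which $(s,\ell)$ depends continuously on a parameter from an open or closed subset of a Euclidean space.

## 3 Sound Actions and Depth

Proofs that are not given in the text appear in the Appendix.

**Definition 2 (Soundness).** For a class $\Gamma$, an array $s$ and tolerances $r\in[0,\infty]^K$, let
$$\mathsf S_\Gamma(s,r)=\bigcap\big\{A':(s',A')\in\Gamma,\ s\ll s',\ |s'_a-s_a|\le r_a\text{ for all }a\big\}.$$
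An intersection over no models is $[K]$. For $B\subseteq[K]$, let $\Phi_s(B)=\mathsf S_\Gamma(s,r)$, where $r=0$ on $B$ and $r=\infty$ elsewhere.

Thus $\Phi_s(B)$ consists of the actions that are certified to be optimal by the support of $s$ and the signal laws of the actions in $B$. It grows with $B$ and shrinks as $\Gamma$ grows. Define the decreasing chain
$$B_0(s)=[K],\qquad B_{i+1}(s)=\Phi_s(B_i(s)).$$
Call $B$ *self-certifying* at $s$ if $B\subseteq\Phi_s(B)$. By induction, every self-certifying set lies in every $B_i(s)$. The limit $B_\infty(s)$ of the chain is a fixed point of $\Phi_s$, so it is the largest self-certifying set.

**Definition 3 (Depth).** The depth of $\Gamma$ is
$$d(\Gamma)=\sup\{i:B_i(s)\ne\emptyset\text{ for all }(s,A)\in\Gamma\}.$$
The *outer depth* of $\Theta$ is
$$d^*(\Theta)=\max\{d(\Gamma):\Gamma\supseteq\Theta,\ \Gamma\text{ is }\sigma\text{-compact}\}.$$

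A chain decreases strictly until it stabilizes, so both depths lie in $\{0,\dots,K-1,\infty\}$. If $\Theta$ is $\sigma$-compact, then $d^*(\Theta)=d(\Theta)$.

Depth presumes exact knowledge of signal laws. The next definition allows an error on the costly actions.

**Definition 4 (Margin).** A class $\Gamma$ has a *margin at level* $j\ge1$ if there are upper semicontinuous functions $\rho_1,\dots,\rho_K:\mathcal S\to[0,1]$ such that, for every $(s,A)\in\Gamma$,
$$\Phi_s^{\,j-1}\big(\mathsf S_\Gamma(s,\rho(s))\big)\neq\emptyset,\tag{2}$$
$$\rho_a(s)>0\quad\text{for all }a\notin A.\tag{3}$$

Here $\Phi_s^{\,j-1}$ is the $(j-1)$-fold iterate. With $\rho\equiv0$, condition (2) says that $d(\Gamma)\ge j$. A finite class of depth $j\ge1$ has a margin at level $j$, with $\rho$ a small constant.

**Example 1.** Fix $1\le j<K$ and take models $\theta_1,\dots,\theta_{j+1}$. The optimal set of $\theta_i$ is $[j+1]\setminus\{i\}$. Every action shows a coin of bias $1/4$, except that in $\theta_i$ with $i\le j$, action $i+1$ has bias $1/2$.

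At $\theta_i$ with $i\le j$, the set $\{i+1\}$ is self-certifying. At $\theta_{j+1}$ we have $\Phi_s(B)=\{i\le j:i+1\in B\}$, so $B_i(s)=[j+1-i]$ for $1\le i\le j+1$. This class has depth $j$ and a margin at level $j$.

Now add copies of $\theta_j$ in which action $j+1$ has bias $1/4+1/l$, for $l\ge5$. The class is countable and still has depth $j$. At $\theta_{j+1}$, condition (3) forces $\rho_{j+1}(s)>0$. Hence $\mathsf S_\Gamma(s,\rho(s))\subseteq[j-1]$, and (2) fails. So neither this class nor any larger one has a margin at level $j$. The same means give Gaussian examples.

We will use compactness through the following fact.

**Lemma 1.** Let $C$ belong to an exhaustion of $\Gamma$. For every $s\in\mathcal S$ and $r\in[0,\infty]^K$ there is $\eta>0$ such that $\mathsf S_C(s,r+\eta\mathbf 1)\supseteq\mathsf S_\Gamma(s,r)$.

*Proof.* The models $(s',A')\in C$ with $s\ll s'$ and $A'\not\supseteq\mathsf S_\Gamma(s,r)$ form a compact set. The continuous function $\max_a(|s'_a-s_a|-r_a)_+$ is positive on this set. Take $\eta$ below its minimum. ∎

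## 4 When is a Class Learnable?

However irregular $\Theta$ may be, the set of all models on which a given policy attains a given rate is $\sigma$-compact.

**Proposition 1.** Fix a policy and a rate $g$. The class $\Gamma_g=\{\theta\in\mathcal M:R_n(\theta)=O(g(n))\}$ has the exhaustion
$$C_k=\{\theta=(s,A):s\in\mathcal S_k,\ R_n(\theta)\le k\,g(n)\text{ for all }n\}.\tag{4}$$

*Proof.* The first $n$ rounds are determined by the policy's randomness and by $n$ signals for each action. The law of these signals is continuous in $s$ in total variation. So $R_n$ is continuous on $\mathcal M$, and each $C_k$ is compact. ∎

**Theorem 1.** For any class $\Theta$ the following are equivalent.

- (i) $\Theta$ is learnable.
- (ii) $d^*(\Theta)\ge1$.
- (iii) Every rate $g$ with $g(n)/\log n\to\infty$ is achievable.

*Proof.* Assume (i), and let $\Gamma$ be the set of models on which the policy has $R_n\le n/(2K)$ for all large $n$. This set contains $\Theta$, and it is $\sigma$-compact because each $R_n$ is continuous. Suppose that $B_1(s)=\emptyset$ for an array $s$ of $\Gamma$. Then each action is suboptimal in some model of $\Gamma$ with array $s$. This gives $n=\sum_a\mathbb E_sN_a(n)\le n/2$ for large $n$, which is impossible. So (ii) holds.

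Proposition 3 below gives (ii)⇒(iii), and (iii)⇒(i) is immediate. ∎

For $\sigma$-compact classes, this is the criterion of [9]: every array must have a sound action. For general classes that criterion is not sufficient, as Cover's testing problem [6, 7] shows.

**Example 2.** Two actions show a coin with the same bias $x\in[1/4,3/4]$. The optimal set is $\{1\}$ for irrational $x$ and $\{2\}$ for rational $x$. Then $d(\Theta)=\infty$. By Baire's theorem, any $\sigma$-compact extension contains the models with optimal set $\{1\}$ for a whole interval of biases. Hence $d^*(\Theta)=0$.

## 5 Regret Classification

**Theorem 2.** Let $\Theta$ be any class and let $j=d^*(\Theta)$.

- (a) If $j=0$, a rate $g$ is achievable if and only if $\liminf g(n)/n>0$.
- (b) If $1\le j<K$ and some $\sigma$-compact $\Gamma\supseteq\Theta$ has a margin at level $j$, then $g$ is achievable if and only if $\liminf g(n)/L_j(n)>0$.
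- (c) If $1\le j<K$ and there is no such $\Gamma$, then $g$ is achievable if and only if $g(n)/L_j(n)\to\infty$.
- (d) If $j=\infty$, bounded regret is achievable.

All $2K$ cases occur, already for countable classes.

The lower bounds are contained in the next proposition.

**Proposition 2.** Fix a policy and a rate $g$.

- (a) If $j\ge0$ and $\liminf g/L_j=0$, then $d(\Gamma_g)\ge j+1$.
- (b) If $j\ge1$ and $\liminf g/L_j<\infty$, then $\Gamma_g$ has a margin at level $j$.

*Proof of Theorem 2.* If a policy achieves $g$ on $\Theta$, then $\Gamma_g$ is a $\sigma$-compact extension of $\Theta$. So Proposition 2 gives necessity in (a), (b) and (c). Sufficiency follows from $R_n\le n$ in (a), from Proposition 3 in (b) and (c), and from Proposition 4 with $\Gamma_0=\Gamma$ in (d).

Two models with equal arrays and disjoint optimal sets realize (a). Example 1 realizes (b) and (c) for every $j$. A single model realizes (d). ∎

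For the classes met in practice, the criterion needs no topology.

**Corollary 1.** Let $\Theta$ be countable or semialgebraic, with $1\le j=d(\Theta)<K$. Then $L_j$ is achievable if and only if every array $s$ of $\Theta$ admits $\epsilon>0$ such that
$$\Phi_s^{\,j-1}\big(\mathsf S_\Theta(s,r)\big)\ne\emptyset,\qquad\text{where }r_a=\epsilon\,\mathbb I\{a\notin B_1(s)\}.\tag{5}$$
For semialgebraic classes with rational coefficients, the case of Theorem 2 is decidable.

In general, semicontinuity cannot be omitted from Definition 4.

**Example 3.** Let $K=2$, and let $x_1,x_2,\dots$ be distinct and dense in $[1/4,3/4]$. Include the models with biases $(x,1/4)$ and optimal set $\{1\}$, for all $x\in[1/4,3/4]$. Also include those with biases $(x_l,\frac14+\frac1{l+1})$ and optimal set $\{2\}$. This class is $\sigma$-compact and has depth 1. Each model agrees on its optimal action with at most one other model, so every Graves–Lai constant is finite.

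By Baire's theorem, a positive upper semicontinuous function $x\mapsto\rho_2(x,1/4)$ is bounded away from zero on some interval. That interval contains $x_l$ for arbitrarily large $l$, so (2) fails. Thus no policy has logarithmic regret on every model, even with arbitrary model-dependent constants.

### 5.1 Structured Bandits

Fix $w\in\mathbb R^m$. A *bandit model* has losses $\ell_a=-\langle w,s_a\rangle$, so the signal reveals the reward. This includes Bernoulli and Gaussian bandits. The next result answers the question of [15] in the negative, both for a whole class and for any part of it.

**Theorem 3.** Let $\Theta_0\subseteq\Theta$ be classes of bandit models, and let $0<p<1$. Suppose that one policy achieves $n^p$ on $\Theta$ and achieves a rate $g$ with $\liminf g(n)/\log n=0$ on $\Theta_0$. Then some policy has bounded regret on every model of $\Theta_0$ and $O(\log n)$ regret on every model of $\Theta$.

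For Gaussian signals with uniformly bounded means, the hypothesis on $\Theta_0$ may be replaced by $R_n(\theta)=o(\log n)$ for each $\theta\in\Theta_0$, with no common rate.

The reason for the collapse is that observed rewards reveal ties. A model that agrees with $(s,A)$ on $A$ makes either all of $A$ optimal or none of it. So $B_1(s)=A$, and $B_2(s)$ is $A$ or $\emptyset$. In particular, a $\sigma$-compact bandit class admits bounded regret exactly when $\Phi_s(A)=A$ for all its models. No separation from nearby models is needed.

## 6 Algorithms

### 6.1 Algorithm for Finite Depth

The first policy plays in batches of rapidly increasing size. After an initial exploration, an action enters a batch only if the preceding data certify it with error probability of order at most the inverse of the batch size. Only the initial exploration then has more than constant cost.

Fix an exhaustion $(C_k)$ of $\Gamma$, a level $j\ge1$, and upper semicontinuous functions $\rho_a:\mathcal S\to[0,1]$ satisfying (2). For epoch $e=3,4,\dots$ put
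$$q=q_e=2^e,\qquad T_1=2^q,\qquad T_{i+1}=2^{\sqrt{T_i}}.$$
The epoch uses a radius $\delta=\delta_e\in[q^{-1/4},1]$ and a class $C=C_{k(e)}$. The sequences $\delta_e\downarrow0$ and $k(e)\to\infty$ are specified in the Appendix.

> **Algorithm 1 (epoch $e$).** Repeat the following *attempt* with fresh data. Stop as soon as the epoch has lasted $T_j$ rounds.
>
> 1. Play each action $q$ times. Let $\hat s$ be the array of averages.
> 2. For all $a$, set $r_a=\delta+\sup\{\rho_a(s'):(s',A')\in C,\ |s'-\hat s|\le\delta\}$, where $\sup\emptyset=0$.
> 3. Play each $a$ another $\lceil2q/r_a^2\rceil$ times, and replace $\hat s_a$ by the average of this batch. Set $D_1=\mathsf S_C(\hat s,r)$.
> 4. For $i=1,\dots,j-1$: play each $a\in D_i$ another $T_i$ times, and replace $\hat s_a$ by the average of this batch. Set $D_{i+1}=\mathsf S_C(\hat s,r')$, where $r'=T_i^{-1/5}$ on $D_i$ and $r'=\infty$ elsewhere.
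> 5. If $D_j\neq\emptyset$, the attempt *succeeds*: play $\min D_j$ for $T_j$ rounds.

**Proposition 3.** Let $\Gamma$ be $\sigma$-compact and let $j\ge1$. If $d(\Gamma)\ge j$, every $g$ with $g/L_j\to\infty$ is achievable on $\Gamma$. If $\Gamma$ has a margin at level $j$, then $L_j$ is achievable on $\Gamma$.

### 6.2 Algorithm for Bounded Regret

For bounded regret, costly exploration must stop. We use the classical device of keeping a hypothesis until a sequential test rejects it. The difficulty is that a set of actions can appear self-certifying against $C_t$ and fail against a later part of the exhaustion. The policy therefore keeps trying subsets of its current set, without leaving that set.

Let $\Gamma_0\subseteq\Gamma$ be $\sigma$-compact, let $(C_t)$ exhaust $\Gamma$, and compute $B_\infty$ in $\Gamma$. Let $E_B$ be the set of arrays $s$ of $\Gamma_0$ with $B_\infty(s)\subseteq B$. We show in the Appendix that $E_B$ is a union of increasing compact sets $E_{B,t}\subseteq\mathcal S_t$.

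> **Algorithm 2.** For $v=1,2,\dots$:
>
> 1. Play each action $v$ times. Let $O$ be the support of the array of averages.
> 2. Call Try$(O,B,t,v)$ in turn for every nonempty $B\subseteq[K]$ and every $t\le v$.
> 3. If a base policy is supplied, run it from scratch for $2^{2^v}$ rounds.
>
> **Try$(O,B,t,u)$.** For $v=u,u+1,\dots$:
>
> - (T1) Play each $a\in B$ for $v$ rounds, with average $\hat s_a$. Call an array $s'$ *close* if $|s'_a-\hat s_a|\le v^{-1/4}$ for all $a\in B$.
> - (T2) Return if no close array in $E_{B,t}$ has support $O$.
> - (T3) Return if some $(s',A')\in C_t$ has $s'$ close, $\operatorname{supp}s'\supseteq O$ and $B\not\subseteq A'$.
> - (T4) Call Try$(O,B',t',v)$ in turn for every nonempty $B'\subsetneq B$ and every $t'\le v$.

**Proposition 4.** Suppose that $B_\infty(s)\ne\emptyset$ for every array of $\Gamma_0$. Run Algorithm 2 either without a base policy or with one that achieves $L_1$ on $\Gamma$. It has bounded regret on every model of $\Gamma_0$. In the second case it also achieves $L_1$ on $\Gamma$.

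## 7 Conclusions

With finitely many actions and finite or Gaussian signals, the pointwise rates of a class are determined by its outer depth and a margin condition. Iterated logarithms arise when optimal actions are needed to certify other optimal actions, and they disappear when rewards are observed. The results concern orders of growth. We do not optimize the model-dependent constants, and the policies need not be computationally efficient. Infinite action sets and other signal families remain open.

## Appendix

### Proof of Proposition 2

**Lemma 2.** Fix a policy, an array $s$, a model $\theta'=(s',A')$ with $s\ll s'$, and an action $b\notin A'$. Under $\mathbb P_s$,
$$\log(1+N_b(n))\le2\sum_a\mathrm{KL}(s_a,s'_a)N_a(n)+\log(1+R_n(\theta'))+O_P(1).\tag{6}$$

*Proof.* Generate an i.i.d. sequence of signals for each action in advance. Let $\xi_{a,l}$ be the log-likelihood ratio of $s_a$ to $s'_a$ at the $l$-th signal of action $a$, and put $Z_n=\sum_a\sum_{l\le N_a(n)}\xi_{a,l}$. A change of measure gives
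$$\mathbb E_s\big[(1+N_b(n))e^{-Z_n}\big]\le\mathbb E_{s'}[1+N_b(n)]\le1+R_n(\theta').$$
By Markov's inequality, $\log(1+N_b(n))\le Z_n+\log(1+R_n(\theta'))+O_P(1)$.

If $s_a=s'_a$, then $\xi_{a,l}=0$. Otherwise, the strong law shows that $\sup_N\sum_{l\le N}(\xi_{a,l}-2\,\mathrm{KL}(s_a,s'_a))$ is almost surely finite. Summing over $a$ gives (6). ∎

Let $\Gamma=\Gamma_g$ and fix an array $s$ of $\Gamma$. Probabilities below are under $\mathbb P_s$.

**One step of the chain.** Let $i\ge1$, let $n\to\infty$ along a subsequence on which $g=O(L_i)$, and let $G_n$ be any events. We claim that for every $B$,
$$N_a\mathbb I_{G_n}=o_P(L_i)\ \ \forall a\notin B\quad\Longrightarrow\quad N_b\mathbb I_{G_n}=o_P(L_{i-1})\ \ \forall b\notin\Phi_s(B).\tag{7}$$
Indeed, for $b\notin\Phi_s(B)$ there is $(s',A')\in\Gamma$ with $s\ll s'$, $s'=s$ on $B$, and $b\notin A'$. Only actions outside $B$ contribute to the sum in (6), and $\log(1+R_n(\theta'))=o(L_i)$. So the right side of (6) is $o_P(L_i)$ on $G_n$. With probability tending to one, $N_b\mathbb I_{G_n}\le e^{L_i/2}=L_{i-1}^{1/2}$. This proves (7).

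**Part (a).** Take a subsequence on which $g=o(L_j)$. Each $a\notin B_1(s)$ is suboptimal in a model of $\Gamma$ with array $s$. Hence $\mathbb E_sN_a=O(g)$ and $N_a=o_P(L_j)$. Apply (7) for $i=j,\dots,1$, with $G_n$ the sure event. We obtain $N_a=o_P(n)$ for all $a\notin B_{j+1}(s)$. Since $\sum_aN_a=n$, the set $B_{j+1}(s)$ is nonempty.

**Part (b).** Take $\lambda>0$ and a subsequence on which $g\le\lambda L_j$. With $C_k$ as in (4), let
$$H_{k,a}=\{x:(x,A)\in C_k\text{ for some }A\not\ni a\}.$$
These sets are compact and increase with $k$. Choose $\epsilon_k\downarrow0$ in $(0,1]$ so that
$$x\in\mathcal S_k,\quad|x'_a-x_a|\le\epsilon_k\quad\Longrightarrow\quad\mathrm{KL}(x_a,x'_a)\le\frac1{16K^2k\lambda}.$$
This is possible because the divergence is at most $-\log(1-k\epsilon_k)$ in case (F), when $k\epsilon_k<1$, and at most $m\epsilon_k^2/2$ in case (G).

Let $\rho_a(x)=\epsilon_k$ for the least $k$ with $x\in H_{k,a}$, and let $\rho_a(x)=0$ if there is no such $k$. Each superlevel set of $\rho_a$ at a positive height is empty or equals some $H_{k,a}$. So $\rho_a$ is upper semicontinuous. Condition (3) holds by construction.

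It remains to prove (2) at $s$. For each $a$ with $\rho_a(s)>0$, let $k_a$ be the least index above, so that $\mathbb E_sN_a\le k_a\lambda L_j$. Let $G_n$ be the event that $N_a\le2Kk_a\lambda L_j$ for all these actions. Markov's inequality gives $\mathbb P(G_n)\ge1/2$.

Take $b\notin\mathsf S_\Gamma(s,\rho(s))$ and a model $(s',A')$ that witnesses this. Actions with $\rho_a(s)=0$ contribute nothing to (6). On $G_n$, each other action contributes at most $L_j/(4K)$. Thus $\log(1+N_b)\le L_j/4+o_P(L_j)$ on $G_n$, and so $N_b\mathbb I_{G_n}=o_P(L_{j-1})$.

Now apply (7) for $i=j-1,\dots,1$. If (2) failed, we would get $n\mathbb I_{G_n}=o_P(n)$. This contradicts $\mathbb P(G_n)\ge1/2$. ∎

### Proof of Proposition 3

For the first assertion take $\rho\equiv0$. For the second take $\rho$ from Definition 4. In both cases (2) holds. Fix any nonincreasing sequence $\delta_e\to0$ with $q_e^{-1/4}\le\delta_e\le1$. We analyze attempts as if they were never interrupted, which can only increase their cost.

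**Cost of an attempt.** Let the true model $(s,A)$ belong to $C$. We always have $\hat s\ll s$. Hence $D_i\subseteq A$ whenever the averages used to compute $D_i$ are within their tolerances. By (1),
$$\mathbb P(D_1\not\subseteq A)\le2mKe^{-q},\qquad\mathbb P(D_{i+1}\not\subseteq A)\le2mKe^{-T_i^{3/5}/2}.$$
The set $D_i$ is used for at most $KT_i$ rounds. Since $T_1=2^q$ and $T_{i+1}=2^{\sqrt{T_i}}$, steps 4 and 5 have expected cost $O(1)$.

If the averages in step 1 are within $\delta$ of $s$, then $r_a\ge\delta+\rho_a(s)$. In any case $r_a\ge\delta\ge q^{-1/4}$. Therefore
$$\mathbb E\,r_a^{-2}\le(\delta+\rho_a(s))^{-2}+2mK\sqrt q\,e^{-\sqrt q/2}.$$
Since $\delta+\rho_a(s)\le2$, the expected cost of an attempt is at most
$$c\,q\sum_{a\notin A}(\delta+\rho_a(s))^{-2},\tag{8}$$
where $c$ depends only on $K,m,j$.

**Probability of success.** Fix $k$ and use $C=C_k$. We claim that the success probability tends to one as $e\to\infty$, uniformly over true models in $C_k$.

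Suppose not. Along a subsequence there are true models $\theta_e\to(s,A)\in C_k$ whose success probabilities stay bounded away from one. Their arrays eventually have the support of $s$. Every average uses at least $q/2$ signals. So all the successive arrays $\hat s$ in an attempt converge to $s$ in probability, and have the support of $s$ with probability tending to one. Upper semicontinuity and $\delta_e\to0$ give $r_a\le\rho_a(s)+o_P(1)$.

Apply Lemma 1 to the tolerances $\rho(s)$ and to the finitely many tolerances that define $\Phi_s(B)$ for $B\subseteq[K]$. By the triangle inequality, with probability tending to one,
$$D_1\supseteq\mathsf S_\Gamma(s,\rho(s)),\qquad D_{i+1}\supseteq\Phi_s(D_i)\quad(1\le i<j).$$
Monotonicity and (2) then give $D_j\ne\emptyset$. This contradiction proves the claim.

Put $C_0=\emptyset$. Let $k(e)$ be the largest $k\le e$ such that an attempt in epoch $e$ using $C_k$ succeeds with probability at least $1/2$ on every model of $C_k$. The claim shows that $k(e)\to\infty$.

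**Total regret.** Fix $\theta=(s,A)\in\Gamma$. It belongs to $C_{k(e)}$ for all large $e$, and the earlier epochs have a fixed total length. In each later epoch the attempts are i.i.d., and a success ends the epoch. The epoch therefore costs at most twice (8).

The recursion for $T_i$ gives $L_j(T_j)\ge q/3$ for large $q$. If round $n$ lies in epoch $e$, then $n$ exceeds the length of epoch $e-1$, so $q_e\le6L_j(n)$ for large $e$. Summing the geometric series over epochs,
$$R_n(\theta)\le O_\theta(1)+24c\,L_j(n)\sum_{a\notin A}(\delta_e+\rho_a(s))^{-2}.$$

With a margin, take $\delta_e=q_e^{-1/4}$. The bound is $O_\theta(L_j)$ by (3).

For the first assertion, let $h_e$ be the infimum of $g(n)/L_j(n)$ over rounds in epoch $e$ or later. Then $h_e\uparrow\infty$. Take $\delta_e=\min\{1,\max(q_e^{-1/4},h_e^{-1/2})\}$. For large $e$ we have $\delta_e^{-2}\le h_e$, so the bound is $O_\theta(g(n))$. ∎

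### Proof of Proposition 4

**The sets $E_B$.** An array $s$ of $\Gamma_0$ lies in $E_B$ exactly when no $B'\not\subseteq B$ is self-certifying at $s$. A given $B'$ fails to be self-certifying exactly when some $(s',A')\in\Gamma$ satisfies
$$s\ll s',\qquad s'=s\text{ on }B',\qquad B'\not\subseteq A'.$$
These conditions are closed when $s,s'\in\mathcal S_k$. So the arrays at which $B'$ fails form a projection of a $\sigma$-compact set. Finite intersections of $\sigma$-compact sets are $\sigma$-compact. Hence the sets $E_{B,t}$ exist.

Now fix the true model $\theta=(s,A)\in C_k$. Only supports $O\subseteq\operatorname{supp}s$ occur in the algorithm. All constants below may depend on $\theta$.

**Claim 1.** *Let $x$ be an array of $\Gamma_0$ with support $O$, and put $B^*=B_\infty(x)$. Suppose that $x=s$ on $B^*$ and $x\in E_{B^*,t}$. Then the probability that* Try$(O,B^*,t,u)$ *ever returns tends to zero as $u\to\infty$.*

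We have $\Phi_x(B^*)=B^*$. By Lemma 1 there is $\eta>0$ such that $B^*\subseteq A'$ for every $(s',A')\in C_t$ whose support contains $O$ and whose array is within $\eta$ of $x$ on $B^*$.

Suppose that $2u^{-1/4}\le\eta$. In an iteration in which $s$ is close, $x$ is close too, so (T2) does not return. Every close array is then within $\eta$ of $x$ on $B^*$, so (T3) does not return either. By (1), the probability of ever returning is at most $\sum_{v\ge u}2mKe^{-\sqrt v/2}$. This proves Claim 1.

**Claim 2.** *There are constants $c_i$ such that, if $B$ has at most $i$ elements, the expected number of suboptimal plays during* Try$(O,B,t,u)$ *is at most $c_iu^i$, for all $t$, $u$ and $O\subseteq\operatorname{supp}s$.*

We use induction on $i$, with $c_0=0$. If $B\subseteq A$, the cost is zero, so assume $B\not\subseteq A$. Once begun, iteration $v$ has expected cost at most
$$Kv+2^Kv\,c_{i-1}v^{i-1}=O(v^i).$$
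We show that for all large $v$ it is followed by another iteration with conditional probability at most $1/2$. There are three cases.

1. *$t\ge k$.* Then $\theta\in C_t$. Whenever $s$ is close, the call returns at (T2) or (T3). By (1), this has probability tending to one, uniformly in $t$.

2. *$t<k$, and no array of $E_{B,t}$ with support $O$ equals $s$ on $B$.* The arrays of $E_{B,t}$ with support $O$ form a compact set, so they stay a positive distance from $s$ on $B$. Hence (T2) returns with probability tending to one.

3. *$t<k$, and some $x\in E_{B,t}$ with support $O$ equals $s$ on $B$.* The set $B^*=B_\infty(x)$ is nonempty and lies in $B$. Since $x\ll s$ and $\theta\in\Gamma$, we have $B^*=\Phi_x(B^*)\subseteq A$. Thus $B^*\subsetneq B$. Choose $t^*$ with $x\in E_{B^*,t^*}$. For $v\ge t^*$, another iteration can begin only if Try$(O,B^*,t^*,v)$ is called and returns. By Claim 1, this probability tends to zero.

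Cases 2 and 3 involve finitely many triples $(O,B,t)$. So one threshold $v_0$ works in all cases, and the expected cost is at most
$$\sum_{v\ge u}2^{-(v-\max\{u,v_0\})_+}\,O(v^i)=O(u^i).$$
This proves Claim 2.

**Total regret.** By Claim 2, iteration $v$ of the main loop, once begun, costs $O(v^{K+1})$ in steps 1 and 2. Step 3 costs $O(2^v)$.

If $\theta\in\Gamma_0$, then $O=\operatorname{supp}s$ with probability tending to one. Claim 1 with $x=s$ shows that the conditional probability of reaching the next iteration tends to zero. Iteration $v$ is therefore reached with probability $O(4^{-v})$, and the total expected cost is finite.

With a base policy, only iterations $v\le1+\log_2\log_2n$ can begin by round $n\ge2$. On every $\theta\in\Gamma$, their total expected cost is $O(\log n)$. ∎

### Proof of Theorem 3

The bandit models form a $\sigma$-compact class. Let $\Gamma$ consist of the bandit models on which the given policy achieves $n^p$. Let $\Gamma_0\subseteq\Gamma$ consist of those on which it also achieves $g$. By Proposition 1 both classes are $\sigma$-compact, and they contain $\Theta$ and $\Theta_0$ respectively.

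We claim that $A$ is self-certifying in $\Gamma$ for every $(s,A)\in\Gamma_0$. Otherwise there is $(s',A')\in\Gamma$ with $s\ll s'$, $s'=s$ on $A$, and $A\not\subseteq A'$. All actions in $A$ have equal rewards under $s'$, so $A\cap A'=\emptyset$.

Along a subsequence on which $g=o(\log n)$, we have $N_a=o_P(\log n)$ for $a\notin A$. For $b\in A$, Lemma 2 then gives $\log(1+N_b)\le p\log n+o_P(\log n)$. Thus every action is played $o_P(n)$ times, which is impossible. This proves the claim.

The anytime UCB policy has $O(\log n)$ regret on every finite-armed bandit with a known sub-Gaussian parameter [16, Ch. 8]. Apply Proposition 4 with UCB as the base policy.

For the last assertion, restrict $\Gamma$ to a compact set of arrays that contains those of $\Theta$. All divergences are then at most some $D\in(0,\infty)$. Put $\epsilon=(1-p)/(8D)$, and let $\Gamma_0$ consist of the models of $\Gamma$ with $R_n\le\epsilon\log n$ for all large $n$. This class is $\sigma$-compact and contains $\Theta_0$.

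For $(s,A)\in\Gamma_0$ and large $n$, we have $\sum_{a\notin A}N_a\le2\epsilon\log n$ with probability at least $1/2$. If $A$ were not self-certifying, Lemma 2 would give $N_b=O_P(n^{(1+p)/2})$ on this event for every $b\in A$. This is again impossible, and Proposition 4 applies as before. ∎

### Proof of Corollary 1

Suppose that a class $\Gamma\supseteq\Theta$ has a margin $\rho$ at level $j$. Compute $B_1(s)$ in $\Theta$. By (3), $\rho_a(s)>0$ for every $a\notin B_1(s)$. Choose $\epsilon>0$ below all these values. Shrinking the class and the tolerances only enlarges the sound sets, so (2) implies (5).

Conversely, let $X_{l,a}$ be the set of arrays $s$ of $\Theta$ such that $a\notin B_1(s)$ and (5) holds with $\epsilon=1/l$. This set is countable, or semialgebraic by the Tarski–Seidenberg theorem. It is therefore a union of compact sets $X_{l,a,t}$, $t\ge1$. Define
$$\rho_a(s)=\max\{1/(l+t):s\in X_{l,a,t}\},\qquad\max\emptyset=0.$$
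Each superlevel set at a positive height is a finite union of compact sets, so $\rho_a$ is upper semicontinuous.

For an array $s$ of $\Theta$, let $l_0$ be the least $l$ for which (5) holds with $\epsilon=1/l$. Then $\rho_a(s)=0$ on $B_1(s)$, and $0<\rho_a(s)\le1/l_0$ elsewhere. Thus (2) and (3) hold for $\Theta$, and Theorem 2 gives the equivalence.

Finally, for a semialgebraic class, both the statement $d(\Theta)=j$ and the condition that (5) holds at every array are first-order sentences over the real field. They are decidable by Tarski's theorem. ∎
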